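# Monotone Lipschitz extension in Hilbert space: a criterion for bounded convex bodies and its failure for general convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-space projection methods for a variational inequality evaluate the mapping outside the feasible set $C$. Their analysis commonly assumes that the mapping is monotone and Lipschitz continuous on the whole space. We ask when a mapping given only on $C$ can be extended so that this assumption holds. Let $C$ be a bounded closed convex set with nonempty interior in a real Hilbert space. We prove that a Lipschitz mapping $f$ on $C$ has a monotone Lipschitz extension if and only if $\|\mathbb Ef(X)-f(\mathbb EX)\|^2$ is at most a fixed multiple of $\mathbb E\langle f(X),X-\mathbb EX\rangle$ for all finitely valued random points $X$ of $C$. The loss in the constant depends only on the ratio of the outer and inner radii of $C$. Neither hypothesis on $C$ can be dropped. In every infinite-dimensional Hilbert space the criterion fails on some compact convex set, and on some unbounded level set of a smooth convex function with a Slater point. As an application, we determine the bounded problems to which the convergence theorem of He and Wu can be applied after extension.

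**MSC:** 47H05; 47J20; 54C20; 46C05

**Keywords:** variational inequalities; monotone mapping; Lipschitz extension; level set; resolvent average; graphs of large girth

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $f:C\to H$, the variational inequality $\mathrm{VI}(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

Only the values of $f$ on $C$ enter (1.1), and the extragradient method of Korpelevich [1] uses no others. It pays for this with two projections onto $C$ per iteration. Building on Fukushima [2] and on Censor, Gibali and Reich [3], He and Wu [4] replaced both by projections onto half-spaces when $C=\{c\le0\}$. They proved weak convergence and an ergodic $O(1/n)$ estimate under three hypotheses:

- (H1) Problem (1.1) has a solution.
- (H2) The mapping $f$ is defined, monotone and Lipschitz continuous on all of $H$.
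- (H3) The function $c$ is convex with Lipschitz derivative, and $\|f\|\le M_2\|c'\|$ on $\partial C$ for some $M_2>0$.

Hypothesis (H2) is used because the iterates leave $C$. It concerns values that are not part of the problem. To know the scope of such a theorem, one has to know which mappings on $C$ are restrictions of monotone Lipschitz mappings on $H$.

Each property can be kept separately. Kirszbraun's theorem [5] extends Lipschitz mappings, and the results of Minty [6] and of Debrunner and Flor [7] extend monotone ones. Bauschke and Wang [8] made the latter extension constructive. Keeping both properties is harder. Ryu, Taylor, Bergeling and Giselsson [9] gave three points in the plane for which it is impossible, and further necessary conditions for finite data appear in [10]. For gradients of convex functions there is a two-point criterion involving function values [11, 12]. Even there, a smooth convex function on a half-plane need not extend with the same constant [13].

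Convexity of the domain does not remove the difficulty. The mapping

$$f(x_1,x_2)=(2x_1x_2,\,-x_1^2)\tag{1.2}$$

satisfies $\langle f(x)-f(y),x-y\rangle=(x_2+y_2)(x_1-y_1)^2$, so it is monotone and Lipschitz on $[-1,1]\times[0,1]$. We shall see that it has no monotone Lipschitz extension to the plane.

This paper studies the *barycentric inequality*

$$\|\mathbb Ef(X)-f(\mathbb EX)\|^2\le4K\,\mathbb E\langle f(X),X-\mathbb EX\rangle,\tag{1.3}$$

where $X$ ranges over random points of $C$ with finitely many values. Every monotone $K$-Lipschitz mapping on $H$ satisfies (1.3). This is known in substance from the theory of enlargements; compare [14, 15]. We prove two results about the converse.

1. If $C$ is bounded and has nonempty interior, then every Lipschitz mapping on $C$ satisfying (1.3) has a monotone Lipschitz extension to $H$. The bound on its constant does not involve the dimension, and $\partial C$ need not be smooth (Theorem 4.3).
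2. If $H$ is infinite-dimensional, this statement becomes false when either hypothesis on $C$ is removed (Theorem 5.5). Thus there is a second obstruction to extension, which no single convex combination detects.

We are not aware of a published result of either kind. The first proof uses a proximal construction of the type in [8], the resolvent average [16], and the idea of Kovalev and Onninen [17] of treating an averaging scale as an additional variable. The second uses the graph coverings of [18, 19]. Testing an extension against a reversible random walk is in the spirit of Ball [20].

Section 2 collects the tools. The extension is constructed in Section 3 and analyzed in Section 4, where we return to (H1)–(H3). Section 5 contains the counterexamples.

## 2 Preliminaries

We write $B(x,r)$ for the closed ball, $P_C$ for the metric projection and $d_C$ for the distance to $C$. Put $\nu(x)=(x-P_Cx)/d_C(x)$ for $x\notin C$, and $\nu(x)=0$ for $x\in C$. The following standard facts can be found in [21].

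- The mappings $P_C$ and $I-P_C$ are nonexpansive. The function $d_C$ is convex, $\nu(x)\in\partial d_C(x)$, and $\nabla d_C^2=2(I-P_C)$.
- (Minty) A monotone operator $T$ is maximal if and only if $I+T$ is onto. Its resolvent $J=(I+T)^{-1}$ is then firmly nonexpansive: $\|Js-Js'\|^2\le\langle Js-Js',s-s'\rangle$.
- (Browder–Minty) A continuous monotone $M:H\to H$ is onto if $\langle Ms,s\rangle/\|s\|\to\infty$ as $\|s\|\to\infty$.

All random points below take finitely many values. For such a point $X$ in $C$, set

$$\operatorname{def}_f(X)=\mathbb Ef(X)-f(\mathbb EX),\qquad\operatorname{cov}_f(X)=\mathbb E\langle f(X),X-\mathbb EX\rangle.$$

The first notation is also used for mappings into other spaces.

**Definition 2.1** Let $K>0$. A mapping $f:C\to H$ has *property* $(B_K)$ if it is $K$-Lipschitz and $\|\operatorname{def}_f(X)\|^2\le4K\operatorname{cov}_f(X)$ for every random point $X$ of $C$.

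Two-point distributions show that such a mapping is monotone. Property $(B_K)$ is preserved by translations of the domain and of the range, and by the dilations $f\mapsto\alpha f(\cdot/\alpha)$, $\alpha>0$. If $f$ has $(B_K)$, then $\alpha f$ has $(B_{\alpha K})$.

**Lemma 2.2** *If $F:H\to H$ is monotone and $K$-Lipschitz, then $f=F|_C$ has $(B_K)$.*

*Proof* For $h\in H$,

$$0\le\mathbb E\langle F(\mathbb EX+h)-f(X),\ \mathbb EX+h-X\rangle\le K\|h\|^2-\langle\operatorname{def}_f(X),h\rangle+\operatorname{cov}_f(X).$$

Take $h=\operatorname{def}_f(X)/(2K)$. □

For (1.2) and $X$ uniform on $\{(\pm1,0)\}$, we have $\operatorname{cov}_f(X)=0$ and $\operatorname{def}_f(X)=(0,-1)$. This proves the claim made about that example.

For a bounded set it is enough to extend to a uniform neighborhood.

**Lemma 2.3** *Let $0\in C\subset B(0,1)$ and $0<\rho\le1$. If $F_0$ is monotone and $L$-Lipschitz on $\Omega=\{d_C\le\rho\}$, then $F_0|_C$ has a monotone $33L\rho^{-2}$-Lipschitz extension to $H$.*

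*Proof* Put $\sigma=\rho^2/4$, $\vartheta(x)=d_C(x)^2+\sigma(\|x\|^2-1)$ and $D=\{\vartheta\le0\}$. Then $C\subset D$ and $\vartheta(0)<0$. On $D$ we have $d_C\le\rho/2$ and $\|\nabla\vartheta\|\le2\rho$. Let $Q=I-P_D$.

Take $x\notin\Omega$ and $y\in H$, and put $p=P_Dx$, $q=P_Dy$. Then $\vartheta(p)=0$ and $Qx=\mu\nabla\vartheta(p)$ with $\mu\ge0$. Since $\|Qx\|\ge\rho/2$, we have $\mu\ge1/4$. Strong convexity gives $\langle\nabla\vartheta(p),p-q\rangle\ge\sigma\|p-q\|^2$. As $\langle Qy,q-p\rangle\ge0$, it follows that

$$\langle Qx-Qy,x-y\rangle\ge\|Qx-Qy\|^2+\frac\sigma4\|p-q\|^2\ge\frac\sigma8\|x-y\|^2.\tag{2.1}$$

The mapping $F=F_0\circ P_\Omega+(8L/\sigma)Q$ agrees with $F_0$ on $C$ and has the stated Lipschitz constant. Both summands are monotone on $\Omega$. If one of two points lies outside $\Omega$, the monotonicity inequality follows from (2.1). □

## 3 The extension method

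Sections 3 and 4 use the following conditions.

**Condition 3.1** There are $x_0\in H$ and $0<r\le R$ with $B(x_0,r)\subset C\subset B(x_0,R)$.

**Condition 3.2** The mapping $f:C\to H$ has property $(B_K)$.

We begin with a monotone extension that obeys a Lipschitz estimate whenever one of the two points lies in $C$. This step does not need Condition 3.1.

**Lemma 3.3** *Under Condition 3.2 there is a maximal monotone operator $T$ whose graph contains that of $f$, such that*

$$\|u-f(p)\|\le100K\|x-p\|\qquad\text{whenever }u\in Tx,\ p\in C.\tag{3.1}$$

*Proof* We may take $K=1$. Let $\phi$ be the function on $H\times H$ whose epigraph is the closed convex hull of

$$\{(p,f(p),\alpha):p\in C,\ \alpha\ge\langle p,f(p)\rangle\}.$$

By $(B_1)$ and continuity, $\phi(\xi,\zeta)<\infty$ implies $\xi\in C$ and

$$e(\xi,\zeta):=\phi(\xi,\zeta)-\langle\xi,\zeta\rangle\ge\tfrac14\|\zeta-f(\xi)\|^2.\tag{3.2}$$

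Thus $\phi$ is proper, convex and lower semicontinuous, and $e$ vanishes on the graph of $f$. For $s\in H$, let $(\xi,\zeta)$ be the unique minimizer of

$$\phi(\xi,\zeta)+\tfrac12\|\xi-s\|^2+\tfrac12\|\zeta-s\|^2=e(\xi,\zeta)+\tfrac12\|\xi+\zeta-s\|^2+\tfrac12\|s\|^2.$$

Put $a=(s-\xi-\zeta)/2$, $x=\xi+a$ and $u=\zeta+a$. Let the graph of $T$ consist of all these pairs $(x,u)$. The optimality condition reads

$$(\zeta+2a,\ \xi+2a)\in\partial\phi(\xi,\zeta).\tag{3.3}$$

For two values of $s$, monotonicity of $\partial\phi$ gives

$$\langle x-x',u-u'\rangle\ge\|a-a'\|^2.\tag{3.4}$$

Since $x+u=s$, the operator $T$ is maximal monotone. For $s=p+f(p)$ the minimizer is $(p,f(p))$ and $a=0$, so $f(p)\in Tp$.

Now fix $p\in C$ and put $\tilde x=x-p$, $\tilde u=u-f(p)$. By (3.4), $\|a\|^2\le\|\tilde x\|\|\tilde u\|$. Testing (3.3) at $(p,f(p))$ yields

$$e(\xi,\zeta)\le\langle\tilde x,\tilde u\rangle+\langle a,\tilde x+\tilde u\rangle-3\|a\|^2\le\|\tilde x\|\|\tilde u\|+\tfrac1{12}(\|\tilde x\|+\|\tilde u\|)^2.$$

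Suppose $\|\tilde u\|>100\|\tilde x\|$. Then $\|a\|\le0.1\|\tilde u\|$ and $e(\xi,\zeta)\le0.1\|\tilde u\|^2$. By (3.2) and the Lipschitz continuity of $f$,

$$\|\tilde u\|\le\|a\|+2\sqrt{e(\xi,\zeta)}+\|\xi-p\|\le2\|a\|+2\sqrt{e(\xi,\zeta)}+\|\tilde x\|\le0.85\|\tilde u\|.$$

This contradiction proves (3.1). □

The operator $T$ may be multivalued outside $C$. We repair it by averaging the resolvents of two dilates of $T$, chosen so that one of them is always evaluated inside $C$.

Translate, dilate, and multiply $f$ by a positive number. We may then assume

$$B(0,r)\subset C\subset B(0,1),\qquad f(0)=0,\qquad\ell:=100K=r/8,\tag{3.5}$$

where $r$ now stands for the original ratio $r/R$. Let $T$ be given by Lemma 3.3, and let $J$ be its resolvent. For $\alpha>0$ and $0\le t\le1/2$, put

$$J_\alpha(s)=\alpha J(s/\alpha),\qquad M_t=\tfrac12(J_{1+t}+J_{1-t}).$$

All these mappings are firmly nonexpansive and vanish at $0$.

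**Construction 3.4** Let $x\in\Omega:=\{d_C\le r/4\}$.

*Step 1.* Set $t=2d_C(x)/r$ and $\alpha_\pm=1\pm t$. Find $s$ with $M_t(s)=x$.

*Step 2.* Set $q_\pm=J(s/\alpha_\pm)$ and $w_\pm=s/\alpha_\pm-q_\pm$, so that $w_\pm\in Tq_\pm$. Define

$$u(x)=s-x,\qquad\psi(x)=\tfrac12\big(\alpha_-\langle w_-,q_-\rangle-\alpha_+\langle w_+,q_+\rangle\big).$$

*Step 3.* Put

$$F_0(x)=u(x)+\frac2r\,\psi(x)\nu(x).\tag{3.6}$$

## 4 The extension theorem

The first lemma shows that the construction can be carried out and that $q_+$ is feasible.

**Lemma 4.1** *Assume Condition 3.2 and (3.5). The equation in Step 1 has a solution. Every solution satisfies $q_+\in C$, $w_+=f(q_+)$ and $\|s\|\le2$.*

*Proof* Inequality (3.1) with $p=0$ gives $\|s-Js\|\le\ell\|s\|$. Hence $\|s-M_ts\|\le\ell\|s\|$, and $M_t$ is onto by the Browder–Minty theorem.

For a solution $s$, write $x_\pm=\alpha_\pm q_\pm$ and $u_\pm=\alpha_\pm w_\pm$. Since $x_\pm+u_\pm=s$ and $x=(x_++x_-)/2$, there is $h$ with

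$$x_\pm=x\mp h,\qquad u_\pm=u(x)\pm h.\tag{4.1}$$

Let $p=P_Cx$. By (3.1),

$$\|u_\pm-\alpha_\pm f(p)\|\le\ell\|x_\pm-\alpha_\pm p\|\le\ell\big(d_C(x)+\|h\|+t\big).$$

Since $\|f(p)\|\le\ell$ and $h=(u_+-u_-)/2$, we obtain $\|h\|\le\ell(d_C(x)+\|h\|+2t)$. As $d_C(x)\le t/2$ and $\ell\le1/8$, this gives $\|h\|\le3\ell t\le rt/2$. Therefore $\|x_+-p\|\le rt$, and

$$x_+\in p+tB(0,r)\subset(1+t)C.$$

So $q_+\in C$, and (3.1) forces $w_+=f(q_+)$. Finally, $\|s\|\le(1+\ell)\|x_+\|\le2$. □

**Lemma 4.2** *Under the same assumptions, $F_0$ is well defined, agrees with $f$ on $C$, and is monotone on $\Omega$. Its Lipschitz constant is at most an absolute multiple of $r^{-2}$.*

*Proof* Take $x,x'\in\Omega$ and any solutions $s,s'$ of Step 1. Primes mark the quantities belonging to $x'$. Put $\varepsilon=\|x-x'\|/r$, so that $|t-t'|\le2\varepsilon$. The constants in $O(\cdot)$ are absolute.

*Lipschitz continuity.* The mapping $(s,\alpha)\mapsto J_\alpha s$ is Lipschitz on $B(0,2)\times[\frac12,\frac32]$ with an absolute constant. Hence

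$$\|M_ts-M_ts'\|=O(\varepsilon),\qquad\|x_+-x_+'\|\le\|J_{1+t}s-J_{1+t}s'\|+O(\varepsilon).$$

By firm nonexpansiveness,

$$\|J_{1+t}s-J_{1+t}s'\|^2\le2\langle M_ts-M_ts',s-s'\rangle\le O(\varepsilon)\|s-s'\|.$$

Lemma 4.1 gives $s=x_++\alpha_+f(x_+/\alpha_+)$, and likewise for $s'$. Thus $\|s-s'\|\le2\|x_+-x_+'\|+O(\varepsilon)$. Together these estimates imply

$$\|s-s'\|=O(\varepsilon).$$

In particular, the solution in Step 1 is unique. The quantities $q_\pm$ and $w_\pm$ are bounded by an absolute constant, and they, $u$ and $\psi$ are $O(1/r)$-Lipschitz functions of $x$.

On $C$ we have $t=0$, $u=f$ and $\psi=0$. Hence $|\psi|\le O(1/r)\,d_C$ on $\Omega$. Moreover, $\|\nu(x)-\nu(x')\|\le2\|x-x'\|/d_C(x')$ when $x,x'\notin C$. So $\psi\nu$ is $O(1/r)$-Lipschitz, and $F_0$ is $O(r^{-2})$-Lipschitz.

*Monotonicity.* For $w\in Tq$, $w'\in Tq'$ and $\alpha,\alpha'>0$, expansion gives

$$\begin{aligned}&\langle\alpha w-\alpha'w',\alpha q-\alpha'q'\rangle-(\alpha-\alpha')\big(\alpha\langle w,q\rangle-\alpha'\langle w',q'\rangle\big)\\&\qquad=\alpha\alpha'\langle w-w',q-q'\rangle\ge0.\end{aligned}\tag{4.2}$$

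This is the identity behind the projective invariance of infinitesimal rigidity; see [22].

Apply (4.2) to the plus and minus triples of a single point $x$. By (4.1), it becomes $-4\|h\|^2+4t\psi(x)\ge0$. Hence $\psi\ge0$.

Next apply (4.2) to the plus triples of $x$ and $x'$, then to their minus triples, and average. By (4.1),

$$\langle u(x)-u(x'),x-x'\rangle+(t-t')\big(\psi(x)-\psi(x')\big)\ge\|h-h'\|^2\ge0.\tag{4.3}$$

The subgradient inequality for $d_C$ gives

$$\frac2r\langle\nu(x),x-x'\rangle\ge t-t'\ge\frac2r\langle\nu(x'),x-x'\rangle.$$

Since $\psi\ge0$, it follows that

$$\frac2r\langle\psi(x)\nu(x)-\psi(x')\nu(x'),x-x'\rangle\ge(t-t')\big(\psi(x)-\psi(x')\big).$$

With (4.3), this shows that $F_0$ is monotone. □

**Theorem 4.3** *Let $C$ be a closed convex subset of a real Hilbert space $H$ with $B(x_0,r)\subset C\subset B(x_0,R)$, $r>0$. A mapping $f:C\to H$ has a monotone Lipschitz extension to $H$ if and only if it has $(B_K)$ for some $K$. More precisely, a monotone $K$-Lipschitz extension implies $(B_K)$, and $(B_K)$ yields a monotone extension with Lipschitz constant at most*

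$$A\,(R/r)^5K,$$

*where $A$ is an absolute constant.*

*Proof* Necessity is Lemma 2.2. For sufficiency, normalize as in (3.5). Lemma 4.2 and Lemma 2.3, with $\rho=r/4$, give a monotone extension with constant $O(r^{-4})$. Since $K=r/800$, this is $O(Kr^{-5})$. Undoing the normalization completes the proof. □

We can now describe the bounded problems covered by the theorem of He and Wu.

**Corollary 4.4** *Let $c:H\to\mathbb R$ be convex with Lipschitz derivative. Suppose that $C=\{c\le0\}$ is nonempty and bounded, and that $f:C\to H$ is not identically zero. Then $f$ has an extension satisfying (H1)–(H3) if and only if $c(x_0)<0$ for some $x_0$ and $f$ has $(B_K)$ for some $K$.*

*Proof* Suppose that the two conditions hold. Theorem 4.3 provides (H2). A continuous monotone variational inequality on a bounded closed convex set is solvable [23], which is (H1). For $p\in\partial C$, convexity gives $\|c'(p)\|\ge-c(x_0)/\operatorname{diam}C$. Since $f$ is bounded on $C$, (H3) follows.

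Conversely, (H2) implies $(B_K)$. If $c\ge0$ everywhere, then $c'=0$ on $C$, and (H3) forces $f=0$ on $\partial C$. Every line through an interior point $x$ meets $\partial C$ on both sides of $x$. By monotonicity, $f(x)$ is orthogonal to each such line. Thus $f\equiv0$, which was excluded. □

## 5 Failure of the criterion on general convex sets

For each integer $m\ge1$ we build a finite-dimensional example with property $(B_{30})$ whose monotone extensions have Lipschitz constant at least $m/144$. It has $m$ components, acting at the scales $4,4^2,\dots,4^m$. For a single random point their contributions to the defect form geometric series. For a suitable random walk they are all comparable, and they add up.

Put

$$t_k=4^k,\qquad\lambda_k=1-\frac1{t_k}\quad(1\le k\le m),$$

$$\tau=t_m,\qquad\theta=\frac1{2\tau^2},\qquad\eta=\frac1{2\tau^4},\qquad n=\frac\tau\eta.$$

Choose integers $j_0$ and $\Gamma$ with

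$$\lambda_m^{j_0}\le\eta,\qquad\Gamma\ge8(2^mn)^{j_0+1}/\eta.\tag{5.1}$$

**The graphs.** Call a finite graph *admissible* if its girth is at least $\Gamma$ and its edges are colored by the elements of $\{\pm1\}^m$, with exactly $n$ edges of each color at each vertex. Such graphs exist. Indeed, there are finite regular graphs of any degree at least $2$ and arbitrarily large girth [24]. Take one of degree $2^mn$, split its bipartite double cover into perfect matchings, and give $n$ matchings to each color.

Let $G$ be admissible, with a base vertex $o$. We use its mod 2 homology cover $\widehat G$, as in [18, 19]. A vertex of $\widehat G$ is a set $z$ of edges of $G$ whose set of odd-degree vertices is $\{o\}\triangle\{w\}$ for some vertex $w=w(z)$. Join $z$ to $z\triangle\{e\}$ for every edge $e$ at $w(z)$, using the color of $e$. Then $z\mapsto w(z)$ is locally bijective, so $\widehat G$ is admissible. Moreover,

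$$|z\triangle z'|<\Gamma\ \Longrightarrow\ z\triangle z'\text{ is a path in }G\text{ from }w(z)\text{ to }w(z').\tag{5.2}$$

This holds because $z\triangle z'$ is then a forest whose set of odd-degree vertices is $\{w(z)\}\triangle\{w(z')\}$. The path lifts to a path from $z$ to $z'$. Since always $|z\triangle z'|\le\operatorname{dist}(z,z')$, we obtain

$$\min\{|z\triangle z'|,\Gamma\}=\min\{\operatorname{dist}(z,z'),\Gamma\}.\tag{5.3}$$

We apply this operation twice. Fix an admissible $G_0$ and let $G=\widehat{G_0}$. Let $\mathcal E$ be the edge set of $G$, and let $Z\subset\{0,1\}^{\mathcal E}$ be the vertex set of $\widehat G$.

The vertices $w$ of $G$ are sets of edges of $G_0$. For each $k$ there are unit vectors $\omega_k(w)$ in a Euclidean space $Y_k$ with

$$\langle\omega_k(w),\omega_k(w')\rangle=\lambda_k^{|w\triangle w'|}.$$

To obtain them, take two unit vectors with inner product $\lambda_k$. Form a tensor product over the edges of $G_0$, choosing each factor according to membership in $w$.

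Let $Y=Y_1\oplus\dots\oplus Y_m$. For an edge $e=ww'$ of $G$ with color $a$, define

$$\omega_k(e)=\tfrac12\big(\omega_k(w)+\omega_k(w')\big),\qquad\beta_e=\sum_ka_kt_k^{-1/2}\omega_k(e).$$

Then $\|\beta_e\|\le1$. If $\operatorname{dist}(e,e')$ denotes the least distance between endpoints, (5.3) gives

$$0\le\langle\omega_k(e),\omega_k(e')\rangle\le\lambda_k^{\min\{\operatorname{dist}(e,e'),\Gamma\}}.\tag{5.4}$$

For $g\in\mathbb R_+^{\mathcal E}$, write $\|g\|_k=\|\sum_eg_e\omega_k(e)\|$. This quantity is subadditive, nondecreasing in each coordinate, and at most $\sum_eg_e$.

**The set and the mappings.** For $z\in Z$ and a color $a$, consider the $n$ edges of color $a$ at $w(z)$. Let $b(z,a)\in\mathbb R^{\mathcal E}$ be obtained from $z$ by changing, in these coordinates, $0$ to $-\eta$ and $1$ to $1+\eta$. Let $C_0$ be the convex hull of $Z$ and all the points $b(z,a)$. We call these points the *generators* of $C_0$.

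Let $\Phi$ be the convolution of $\max\{-x,\ x-1,\ -2\eta\}$ with a smooth even probability density supported in $[-\eta,\eta]$. It is smooth and convex, $\Phi\ge-2\eta$, and

$$\Phi(x)=-x\quad(x\le\eta),\qquad\Phi(x)=x-1\quad(x\ge1-\eta).$$

For $x\in\mathbb R^{\mathcal E}$, put

$$W(x)=2\tau+\sum_ex_e(1-x_e),\qquad N(x)=1+\frac{W(x)}{\tau^2},\qquad v_0(x)=\sum_e\Phi(x_e)\beta_e.$$

The function $W$ is concave, with $W(z)=2\tau$ and $W(b(z,a))=\tau(1-\eta)$. Hence $N\ge1$ on $C_0$. On the open convex set $\{N>0\}$, define

$$v(x)=\frac{v_0(x)}{N(x)},\qquad\Psi(x)=\sum_e\Phi(x_e)-\tau^2\log N(x).$$

Both are smooth, and the Hessian of $\Psi$ is positive definite.

The next lemma is where the large girth is used.

**Lemma 5.1** *Let $X$ be a random point of $C_0$, and put $g_e=\mathbb E\Phi(X_e)-\Phi(\mathbb EX_e)\ge0$. Then $\|g\|_k\le6t_kN(\mathbb EX)$ for every $k$.*

*Proof* Write each value of $X$ as a convex combination of generators. By Jensen's inequality, this refinement keeps $\mathbb EX$ and can only increase each $g_e$. So we may assume that $X$ equals $z$ or $b(z,a)$, where $z\in Z$ and $a$ are random.

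Choose $z^0\in Z$ to minimize $S=\mathbb E|z\triangle z^0|$. Put $\pi_e=\mathbb P(z_e\ne z_e^0)$, so that $S=\sum_e\pi_e$. Comparison with an independent copy of $z$ gives $S\le2(W(\mathbb Ez)-2\tau)$. The partial derivatives of $W$ are bounded by $2$ in absolute value on $C_0$, and $\|\mathbb Ez-\mathbb EX\|_{\ell^1}\le\tau$. Therefore

$$S\le2W(\mathbb EX).\tag{5.5}$$

Since $\Phi(X_e)\le\eta$, we have $g_e\le3\eta$. Suppose $z_e^0=0$. The function $\Phi(x)+x$ is nonnegative, and its value at $X_e$ is zero when $z_e=0$ and at most $2$ otherwise. Thus $g_e\le2\pi_e$. The case $z^0_e=1$ is symmetric. Hence

$$g_e\le3\min\{\pi_e,\eta\}.\tag{5.6}$$

Split $\pi=\pi'+\pi''$, where $\pi'$ is the contribution of the event $|z\triangle z^0|<\Gamma/4$. We estimate three parts.

*The part $\pi''$.* Markov's inequality gives $\pi_e''\le4S/\Gamma$. At most $2(2^mn)^{j_0+1}$ edges lie at distance less than $j_0$ from a given edge. By (5.4) and (5.1),

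$$\|\pi''\|_k^2\le\frac{8(2^mn)^{j_0+1}}\Gamma S^2+\lambda_m^{j_0}S^2\le2\eta S^2=(S/\tau^2)^2.$$

*Heavy edges.* On the event defining $\pi'$, the set $z\triangle z^0$ is a path from $w(z^0)$ of length less than $\Gamma/4$, by (5.2). The union of these paths is a rooted tree whose distances agree with those of $G$. The weights $\pi'_e$ do not increase away from the root.

Call an edge of this tree *heavy* if $\pi'_e\ge\theta$, and *light* otherwise. There are at most $S/\theta$ heavy edges. So the sum of $\min\{\pi_e',\eta\}$ over them is at most $\eta S/\theta=S/\tau^2$.

*Light edges.* A *branch* consists of a light edge with no light ancestor, together with all its descendants. Give its first edge depth $0$, the children of that edge depth $1$, and so on. A path from the root contains at most one light edge of each depth. Hence the light edges of a given depth have total weight at most $1$, and at most $\theta$ within one branch.

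Edges of depths $j,j'$ are at distance at least $j+j'$ if they lie in different branches. They are at distance at least $(|j-j'|-1)_+$ if they lie in the same branch. Since $\sum_{j\ge0}\lambda_k^j=t_k$, inequality (5.4) gives

$$\|\pi'1_{\mathrm{light}}\|_k^2\le t_k^2+S\theta(1+2t_k)\le(t_k+S/\tau^2)^2.$$

Combining the three parts with (5.5) and (5.6), we obtain

$$\|g\|_k\le3t_k+9S/\tau^2\le3t_k+18W(\mathbb EX)/\tau^2\le6t_kN(\mathbb EX).\qquad\square$$

**Lemma 5.2** *Every random point $X$ of $C_0$ satisfies $\|\operatorname{def}_v(X)\|^2\le116\operatorname{cov}_{\nabla\Psi}(X)$.*

*Proof* Keep the notation $g_e$, and put $\sigma=\sum_eg_e$ and $\bar N=N(\mathbb EX)$. We have $\operatorname{def}_{v_0}(X)=\sum_eg_e\beta_e$. By the nonnegativity in (5.4), its $k$th component has norm at most $t_k^{-1/2}\|g\|_k$. Lemma 5.1 gives

$$\frac{\|\operatorname{def}_{v_0}(X)\|^2}{\bar N^2}\le\sum_k\min\Big\{\frac{\sigma^2}{t_k},\,36t_k\Big\}\le\min\{16\sigma,\,48\tau\}.\tag{5.7}$$

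The bound $16\sigma$ comes from summing separately over $t_k\le\sigma/6$ and $t_k>\sigma/6$.

At a generator, $\|v_0\|\le\tau$. Applying (5.7) to a random generator with a prescribed mean, we find

$$\|v\|\le\tau+\sqrt{48\tau}\le5\tau\quad\text{on }C_0.$$

Now put $\varrho=N(X)/\bar N$ and $\sigma'=-\tau^2\mathbb E\log\varrho$. Concavity gives $\mathbb E\varrho\le1$. Since $-\log\varrho\ge(1-\sqrt\varrho)^2+1-\varrho$,

$$(\mathbb E|1-\varrho|)^2\le\mathbb E(1-\sqrt\varrho)^2\;\mathbb E(1+\sqrt\varrho)^2\le4\sigma'/\tau^2.$$

The identity

$$\operatorname{def}_v(X)=\operatorname{def}_{v_0}(X)/\bar N+\mathbb E[(1-\varrho)v(X)]$$

therefore yields $\|\operatorname{def}_v(X)\|\le4\sqrt\sigma+10\sqrt{\sigma'}$. By convexity,

$$\sigma+\sigma'=\mathbb E\Psi(X)-\Psi(\mathbb EX)\le\operatorname{cov}_{\nabla\Psi}(X).$$

The Cauchy–Schwarz inequality finishes the proof. □

The constant in Lemma 5.2 is independent of $m$. The cost of extension is not.

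**Lemma 5.3** *Let $F=(F_1,F_2)$ be a monotone mapping of $\mathbb R^{\mathcal E}\times Y$ into itself, with $F(x,0)=(\nabla\Psi(x),v(x))$ for $x\in C_0$. If $F_2(z,\cdot)$ is $L$-Lipschitz for every $z\in Z$, then $L\ge m/144$.*

*Proof* Choose $z\in Z$ and a color $a$ uniformly and independently. Then choose uniformly an edge $e$ of color $a$ at $w=w(z)$, and put $z'=z\triangle\{e\}$ and $w'=w(z')$. The triples $(z,z',a)$ and $(z',z,a)$ have the same distribution. With $b=b(z,a)$, we have

$$\mathbb E[z'-z\mid z,a]=(z-b)/\tau.\tag{5.8}$$

Let $\gamma=12/m$ and

$$y=\gamma\sum_ka_k\sqrt{t_k}\,\omega_k(w),\qquad y'=\gamma\sum_ka_k\sqrt{t_k}\,\omega_k(w').$$

Monotonicity, together with the symmetry of the distribution, gives

$$\mathbb E\big\langle F(z,y),\,(z-z',\,y-y')\big\rangle\ge0.$$

Monotonicity also gives

$$\frac1\tau\,\mathbb E\big\langle F(z,y)-F(b,0),\,(z-b,\,y)\big\rangle\ge0.$$

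When these are added, the terms containing $F_1(z,y)$ cancel by (5.8). What remains is

$$\frac1\tau\mathbb E\langle v(b),y\rangle\le\frac1\tau\mathbb E\langle\nabla\Psi(b),b-z\rangle+\mathbb E\Big\langle F_2(z,y),\ y-y'+\frac y\tau\Big\rangle.\tag{5.9}$$

Every edge $\tilde e$ of color $a$ at $w$ satisfies $\langle\beta_{\tilde e},y\rangle=\gamma\sum_k(1+\lambda_k)/2\ge7\gamma m/8$. Also $N(b)\le5/4$ and $n\eta=\tau$. So the left side of (5.9) is at least $\gamma m/2=6$.

Direct differentiation gives

$$\frac1\tau\langle\nabla\Psi(b),b-z\rangle=1+\frac{1+2\eta}{N(b)}\le3.$$

It remains to bound the last term of (5.9). As $w'$ runs over the neighbors of $w$, the vectors $\omega_k(w')-\lambda_k\omega_k(w)$ are pairwise orthogonal, by (5.3). Each has squared norm $1-\lambda_k^2\le2/t_k$. Therefore

$$\mathbb E\Big[y-y'+\frac y\tau\,\Big|\,z,a\Big]=\gamma\sum_ka_k\sqrt{t_k}\Big(\frac1{t_k}+\frac1\tau\Big)\omega_k(w)+\zeta,\qquad\|\zeta\|\le\gamma\sqrt{2m/n}.\tag{5.10}$$

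For fixed $z$, changing the sign of $a_k$ moves $y$ by $2\gamma\sqrt{t_k}$. Hence

$$\big\|\mathbb E[a_kF_2(z,y)\mid z]\big\|\le L\gamma\sqrt{t_k}.$$

So the sum in (5.10) contributes at most $2L\gamma^2m$ to (5.9). Since $F_2(z,0)=v(z)=0$, we also have $\|F_2(z,y)\|\le L\gamma\sqrt{4\tau/3}$. Thus $\zeta$ contributes at most $L\gamma^2\sqrt{8m\eta/3}\le L\gamma^2m$.

We conclude that $6\le3+3L\gamma^2m=3+432L/m$. □

A change of scale turns these data into a mapping with a bounded Lipschitz constant.

**Lemma 5.4** *For every $m$ there are a Euclidean space $H_m$, a compact convex set $C_m\subset H_m$, a number $\rho_m>0$, and a mapping $f_m$ with property $(B_{30})$ on $C_m+B(0,\rho_m)$, such that every monotone extension of $f_m|_{C_m}$ to $H_m$ has Lipschitz constant at least $m/144$.*

*Proof* Let $H_m=\mathbb R^{\mathcal E}\times Y$. Near $C_0\times\{0\}$, define

$$\tilde f(x,y)=\big(\nabla\Psi(x)-v'(x)^*y,\ v(x)+y\big).$$

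Its derivative has positive definite symmetric part on $C_0\times\{0\}$. For $\delta>0$, put

$$D(x,y)=(\delta x,y),\qquad f_m=D\circ\tilde f\circ D,\qquad C_m=D^{-1}(C_0\times\{0\}).$$

As $\delta\to0$, the derivative of $f_m$ tends uniformly on $C_m$ to $\operatorname{diag}(0,I)$. For a random point $(X/\delta,0)$ of $C_m$,

$$\operatorname{cov}_{f_m}=\operatorname{cov}_{\nabla\Psi}(X),\qquad\|\operatorname{def}_{f_m}\|^2=\delta^2\|\operatorname{def}_{\nabla\Psi}(X)\|^2+\|\operatorname{def}_v(X)\|^2.$$

On $C_0$, the mapping $\nabla\Psi$ is Lipschitz and strongly monotone, so its squared defect is at most a fixed multiple of its covariance. By Lemma 5.2 we can fix $\delta$ so small that $\|f_m'\|\le3/2$ and $\|\operatorname{def}_{f_m}\|^2\le117\operatorname{cov}_{f_m}$ on $C_m$.

By compactness, $f_m$ is $2$-Lipschitz and strongly monotone, with bounded second derivative, on some set $C_m+B(0,\rho_0)$. Taylor's formula gives a constant $\Lambda>0$ with $\|\operatorname{def}_{f_m}\|\le\Lambda\operatorname{cov}_{f_m}$ there.

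Let $X$ take values in $C_m+B(0,\rho)$, where $\rho\le\rho_0$. If $\operatorname{cov}_{f_m}(X)\le\Lambda^{-2}$, then $\|\operatorname{def}_{f_m}(X)\|^2\le\operatorname{cov}_{f_m}(X)$. Otherwise, comparison with $P_{C_m}X$ gives, uniformly in $X$,

$$\|\operatorname{def}_{f_m}(X)\|^2\le117\operatorname{cov}_{f_m}(X)+O(\rho)\le120\operatorname{cov}_{f_m}(X)$$

once $\rho=\rho_m$ is small enough. This is $(B_{30})$.

Finally, if $F$ is a monotone $L$-Lipschitz extension of $f_m|_{C_m}$, then $D^{-1}\circ F\circ D^{-1}$ satisfies the hypotheses of Lemma 5.3. □

**Theorem 5.5** *Let $H$ be an infinite-dimensional real Hilbert space.*

(i) *There are a compact convex set $C\subset H$ and a mapping $f:C\to H$ with property $(B_{30})$ that has no monotone, locally Lipschitz extension to $H$.*

(ii) *There are a convex function $c:H\to\mathbb R$, with $2$-Lipschitz derivative and $c(0)<0$, and a mapping $f$ with property $(B_{30})$ on the unbounded set $C=\{c\le0\}$, such that $f$ has no monotone Lipschitz extension to $H$.*

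*Proof* Translate the examples of Lemma 5.4 so that $0\in C_m$ and $f_m(0)=0$. We may also dilate them, since $f\mapsto\alpha f(\cdot/\alpha)$ preserves both $(B_{30})$ and the lower bound.

Write $H=\bigoplus_{m\ge0}H_m$. On the additional summand $H_0$, use the set $\{0\}$ and the zero mapping. Let $C_*$ be the closed convex set of points of $H$ whose components lie in the respective sets, and put $f(x)=(f_m(x_m))_m$. Squared distances, squared defects and covariances all add over the components. Hence $f$ has $(B_{30})$ on the set where $x_m\in C_m+B(0,\rho_m)$ for all $m\ge1$.

Suppose that $F$ is a monotone $L$-Lipschitz extension of $f|_{C_*}$. Restricting $F$ to $H_m$ and projecting onto $H_m$ gives such an extension of $f_m|_{C_m}$. Then $L\ge m/144$ for every $m$, which is impossible.

For (i), dilate so that $\operatorname{diam}C_m\le2^{-m}$, and take the compact set $C=C_*$. A locally Lipschitz extension would be Lipschitz on some set $\{d_C\le\rho\}$. If it were monotone, Lemma 2.3 would give a monotone Lipschitz extension to $H$.

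For (ii), dilate so that $\rho_m=1$, and take $c=d_{C_*}^2-1$. This level set has nonempty interior, so it is unbounded by Theorem 4.3. □

## 6 Results and discussion

On a bounded convex body, Theorem 4.3 turns the global hypothesis (H2) into a condition on the data of the problem. No regularity of the boundary is needed. Theorem 5.5(ii) shows that such regularity cannot replace boundedness.

The two cases are separated by a precise property. By Lemma 3.3, the mappings of Theorem 5.5 do have maximal monotone extensions that obey a Lipschitz estimate whenever one of the two points is feasible. What cannot be achieved is such an estimate between two infeasible points. Lemma 5.4 also shows that the factor $A(R/r)^5$ cannot be replaced by an absolute constant, even if only finite-dimensional bodies are considered.

We do not claim that the exponent $5$ is optimal, and we do not characterize extendability from general convex sets. Construction 3.4 uses $P_C$ and is an existence proof, so it describes the scope of half-space methods without making them cheaper.

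## 7 Conclusion

For Lipschitz mappings on bounded closed convex sets with nonempty interior, the barycentric inequality characterizes the existence of a monotone Lipschitz extension in every real Hilbert space. Together with Slater's condition, it identifies the nonzero mappings on bounded smooth level sets that can be brought under the hypotheses of He and Wu. In infinite dimension the characterization fails both for compact sets and for unbounded sets with interior.
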